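# Asymptotic Optimality of the Bias-Corrected Diagonal Rule among Invariant Classifiers: Arbitrary Well-Conditioned Correlation, Dense Effects, and Logarithmic Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Summary.** Diagonal discriminant rules ignore the correlations among features, and one expects that a better method could exploit them. We show that in small samples such a method may not exist. Consider two normal classes with $p$ features and a common covariance matrix. The correlation matrix has eigenvalues bounded away from zero and infinity and is otherwise arbitrary. Let $V$ bound its variance inflation factors, put $n^*=2\ln p/\ln V$, and let both class sizes diverge, with total $n$. We compare bias-corrected diagonal linear discriminant analysis with all rules that are invariant under relabeling the features and changing their units, including rules designed with knowledge of the true parameters. If $n\le(1-\epsilon)n^*/8$, none is asymptotically more accurate at any mean difference in which each feature carries at most a fraction $p^{-1/2-\epsilon}$ of the squared standardized distance. If this fraction is $p^{-1+o(1)}$ and accuracy is averaged over the signs of the effects, the conclusion holds up to $(1-\epsilon)n^*$, and it can fail at $(1+\epsilon)n^*$. The proof shows that, in these regimes and at the signal strengths that matter, invariant rules respond only to the Euclidean length of the standardized mean difference.

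**Key words:** Bias correction; Correlated features; Diagonal discriminant analysis; Invariance; Large $p$ small $n$.

## 1. Introduction

A classifier trained on a few dozen arrays with thousands of genes often treats the genes as uncorrelated. Dudoit, Fridlyand, and Speed (2002) found that the resulting diagonal linear discriminant analysis (DLDA) competes well with far more elaborate methods. Bickel and Levina (2004) explained why it beats Fisher's rule when $p$ is much larger than $n$. Huang, Tong, and Zhao (2010), building on Moran and Murphy (1979), removed a bias in its scores that is damaging in unbalanced designs. Their accuracy theorem compares the corrected rule (BLDA) with DLDA for independent genes with known variances, and they named general covariance matrices as a direction for further work.

Both theorems compare a diagonal rule with one competitor. The question behind them is broader: once the bias is removed, can any method gain from the correlations?

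With enough data the answer is yes (Fan, Feng, and Tong, 2012), and Cai and Zhang (2019) give optimal rates for sparse discriminant directions when $n$ is large relative to $\ln p$. In favor of diagonal rules, Ingster, Pouet, and Tsybakov (2009) found classification boundaries for independent features. Hall and Pham (2010) showed that a scale-adjusted centroid rule needs the smallest possible separation, up to a constant factor. For a well-conditioned matrix, however, the potential gain from the correlations is itself a constant factor, so results on rates cannot settle the question. Dobriban and Wager (2018) obtained exact errors under general correlation, but for particular rules and with $n$ proportional to $p$.

In this article, we determine the best asymptotic accuracy of all invariant rules at a given correlation matrix, for dense effects and sample sizes below a multiple of $\ln p$. BLDA attains it. The matrix must be well conditioned, but no independence, sparsity, block structure, or decay of correlations is assumed. Up to $n^*/8$ the result holds at each parameter value, with no prior distribution. For evenly spread effects with random signs it holds up to $n^*$, which is sharp over the class of matrices considered. We know of no published optimality result of this kind under general correlation.

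The proof borrows two ideas. The threshold $n^*$ balances mutual information against $\ln p$, as in Gaussian database alignment (Dai, Cullina, and Kiyavash, 2019), and long alternating cycles are a known obstruction to recovering a planted matching (Ding et al., 2023). Decompositions in the style of Hoeffding (1948) and Efron and Stein (1981) have been applied to unordered independent pairs by Harchaoui, Liu, and Pal (2020); see also Liang and Han (2025) on permutation mixtures. The new ingredient is a way to combine these ideas when all the features may be dependent.

Section 2 sets out the model and the competing rules. Section 3 gives the accuracy of BLDA, Section 4 its optimality, and Section 5 the sharpness of the conditions. Section 6 discusses what remains open. Proofs are in the appendices.

## 2. Diagonal and Invariant Discriminant Rules

We observe independent samples $\boldsymbol x_{k,1},\dots,\boldsymbol x_{k,n_k}\sim N_p(\boldsymbol\mu_k,\Sigma)$, $k=1,2$, and an independent test vector $\boldsymbol y$ from one of the two classes. Let $\sigma_i^2=\Sigma_{ii}$, let $R$ be the correlation matrix, and put

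$$
n=n_1+n_2,\quad m=\frac{n_1n_2}{n},\quad \Delta_i=\frac{\mu_{1i}-\mu_{2i}}{\sigma_i},\quad \delta=\sum_{i=1}^p\Delta_i^2,\quad \kappa=\frac{\delta}{2}\sqrt{\frac{m}{\operatorname{tr}R^2}}.
$$

With sample means $\hat\mu_{ki}$ and pooled sample variances $\hat\sigma_i^2$, BLDA chooses the class with the smaller value of

$$
\frac{n-4}{n-2}\sum_{i=1}^p\frac{(y_i-\hat\mu_{ki})^2}{\hat\sigma_i^2}-\frac{p}{n_k}.
$$

DLDA is obtained by omitting the last term.

A *rule* is a measurable function $\phi$ of all $n+1$ vectors, giving the probability of choosing class 1. It is *invariant* if its value is unchanged when, in all these vectors at once, the genes are permuted or one gene is transformed by $x\mapsto ax+b$ with $a\ne0$.

Linear and quadratic diagonal rules are invariant, with or without gene selection by absolute $t$ statistics. So are ridge and lasso discriminants, radial-kernel support vector machines, and nearest neighbors, when applied to standardized genes. We also allow the function $\phi$ to be chosen with knowledge of $\Delta$ and $R$. Invariance excludes the use of outside information attached to gene labels or units.

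Let $a_k(\phi,\Delta)$ be the probability of a correct decision when $\boldsymbol y$ is from class $k$, taken over both training and test data. As in Huang et al. (2010), we use the class-weighted accuracy $\mathrm{CWA}=(a_1+a_2)/2$. For invariant rules we may assume that $\sigma_i=1$, and we do so.

All limits are taken as $p\to\infty$ along arbitrary sequences of parameters and rules, under two assumptions:

- **(A1)** For fixed $M,V>1$, the eigenvalues of $R$ lie in $[1/M,M]$, and $\max_i(R^{-1})_{ii}\le V$.
- **(A2)** $\min(n_1,n_2)\to\infty$ and $n=O(\ln p)$.

The number $(R^{-1})_{ii}$ is the variance inflation factor of gene $i$, and one may always take $V=M$. No balance between $n_1$ and $n_2$ is required. Define

$$
\rho=\sqrt{1-1/V},\qquad n^*=\frac{2\ln p}{\ln V}.
$$

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes constants that do not depend on $p$.

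## 3. Prediction Accuracy

The first result supplies the benchmark. It is a routine calculation of a familiar type; compare Fan and Fan (2008) and Aoshima and Yata (2019).

**THEOREM 1.** *Under (A1) and (A2),*

*(i) the CWA of BLDA is $\Phi(\kappa)+o(1)$; and*

*(ii) if $n_1\ne n_2$ and $\kappa$ is bounded, the CWA of DLDA tends to $1/2$.*

The proof is in Appendix A. The accuracy of BLDA depends on $\Delta$ only through $\delta$, whereas the Bayes accuracy depends on the Mahalanobis distance $\Delta^TR^{-1}\Delta$. We show next that BLDA shares this apparent defect with every invariant rule.

## 4. Optimality under General Correlation

Fix $\epsilon\in(0,1/2)$ and consider two regimes.

- **(F) Fixed effects.** $n\le(1-\epsilon)n^*/8$ and $\max_i\Delta_i^2\le p^{-1/2-\epsilon}\delta$.
- **(S) Random signs.** $n\le(1-\epsilon)n^*$ and $\max_i\Delta_i^2\le p^{-1+o(1)}\delta$. Accuracies at $\Delta$ are averaged over the $2^p$ vectors $(\pm\Delta_1,\dots,\pm\Delta_p)$, with $R$ and the rule held fixed.

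**THEOREM 2.** *Assume (A1), (A2), and either (F) or (S), and let $\kappa$ be bounded. Let $\Delta^*\sim N_p(0,\delta R^2/\operatorname{tr}R^2)$. Then, for $k=1,2$,*

$$
\sup_{\phi\ \mathrm{invariant}}\big|a_k(\phi,\Delta)-E\,a_k(\phi,\Delta^*)\big|\to0 .
$$

Thus two mean differences that satisfy (F) and have the same length give every invariant rule the same asymptotic accuracy, even if they lie at opposite ends of the spectrum of $R$. The law of $\Delta^*$ is chosen so that BLDA is asymptotically a Bayes rule for it. This leads to the main result.

**THEOREM 3.** *Assume (A1), (A2), and either (F) or (S). Then*

$$
\sup_{\phi\ \mathrm{invariant}}\mathrm{CWA}(\phi)=\Phi(\kappa)+o(1)=\mathrm{CWA}(\mathrm{BLDA})+o(1).
$$

Both theorems are proved in Appendix B. Combined with Theorem 1, they show that in these regimes the bias correction takes an unbalanced diagonal rule with bounded $\kappa$ from chance level to the best accuracy an invariant rule can have.

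The proofs rest on the following fact about symmetric functions of correlated normal data. Let $X$ be a $p\times n$ matrix with independent columns, the first distributed as $N_p(\theta,S)$ and the others as $N_p(0,R)$. Let $f(X)\in[0,1]$ be unchanged by permutations and sign changes of the rows. Put

$$
F(\theta,S)=Ef(X),\qquad g=\nabla_\theta F,\qquad H=\nabla^2_\theta F,\qquad c=p^{-1}\operatorname{tr}H .
$$

**PROPOSITION 1.** *Assume (A1), (A2), and $n\le(1-\epsilon)n^*$. There are constants $C,\eta>0$ such that, for large $p$, all such $f$, and all $S,\theta$ with $\|S-R\|\le p^{-2/5}$ and $|\theta|_\infty\le1/\ln p$,*

$$
\|H-cI\|_F\le C\big(p^{-\eta}+|\theta|_\infty\big),\qquad
|g-c\theta|\le C\big(p^{-\eta}+p^{-1/2}|\theta|\,|\theta|_\infty\big).
$$

*If $n\le(1-\epsilon)n^*/8$, one can take $\eta>1/4$.*

The proof, in Appendix C, chooses a few genes at random and passes their rows around a cycle. This leaves $f$ unchanged. Below $n^*$, cycles in which each row fits its new position are common enough to force all genes to have nearly the same influence on $F$.

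## 5. The Critical Sample Size

The constant in (S) cannot be increased.

**THEOREM 4.** *Let $p$ be even, and let $R$ consist of $2\times2$ diagonal blocks with correlation $\rho$, so that $(R^{-1})_{ii}=V$. Let $\Delta_i^2=2\delta/p$ for odd $i$ and $\Delta_i=0$ for even $i$. Assume (A2), $n\ge(1+\epsilon)n^*$, and $\kappa\to\kappa_0\in(0,\infty)$. There is an invariant rule, not depending on $\Delta$, such that for every choice of signs*

$$
\mathrm{CWA}\to\Phi\{(2V-1)\kappa_0\}>\Phi(\kappa_0).
$$

The proof is in Appendix D.

The exponent $1/2$ in (F) cannot be lowered either. Suppose that about $p^{1/2-\epsilon}$ genes share $\delta$ equally and that $\kappa\to\kappa_0\in(0,\infty)$. Each informative gene then has $|\Delta_i|=p^{\epsilon/2+o(1)}$. With probability tending to one, all null $t$ statistics and all noise terms are at most $p^{\epsilon/4}$ in absolute value, by Markov's inequality with a high moment. The nearest-mean rule on the gene with the largest absolute $t$ statistic therefore has accuracy tending to one.

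## 6. Discussion

Diagonal rules are usually defended on the ground that covariance estimates are noisy. That argument leaves room for a cleverer method. Under the conditions of Theorem 3 there is no such room among invariant methods, even for a designer who knows the parameters. A gain requires more samples, or outside information such as which genes belong together.

The threshold can be large when correlations are moderate. For 10,000 genes with autoregressive correlation $0.3$, as in the simulations of Huang et al. (2010), we have $V\approx1.2$ and $n^*\approx100$. This only indicates the scale, since our results are asymptotic and convergence may be slow.

One gap remains. For fixed effects we have not proved optimality between $n^*/8$ and $n^*$. The argument needs $\eta>1/4$ in Proposition 1, and near $n^*$ it gives only $\eta>0$. Also, $n^*$ is sharp over the class (A1), when $M\ge1/(1-\rho)$, but a particular matrix may have a larger threshold. Sparse effects, strong latent factors, unequal covariance matrices, and nonnormal data are not covered.

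## References

Aoshima, M. and Yata, K. (2019). High-dimensional quadratic classifiers in non-sparse settings. *Methodology and Computing in Applied Probability* **21**, 663–682.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli* **10**, 989–1010.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* **81**, 675–705.

Dai, O. E., Cullina, D., and Kiyavash, N. (2019). Database alignment with Gaussian features. arXiv:1903.01422.

Ding, J., Wu, Y., Xu, J., and Yang, D. (2023). The planted matching problem: Sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields* **187**, 1–71.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics* **46**, 247–279.

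Dudoit, S., Fridlyand, J., and Speed, T. P. (2002). Comparison of discrimination methods for the classification of tumors using gene expression data. *Journal of the American Statistical Association* **97**, 77–87.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* **9**, 586–596.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Annals of Statistics* **36**, 2605–2637.

Fan, J., Feng, Y., and Tong, X. (2012). A road to classification in high dimensional space: The regularized optimal affine discriminant. *Journal of the Royal Statistical Society, Series B* **74**, 745–771.

Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Annals of Statistics* **38**, 1071–1093.

Harchaoui, Z., Liu, L., and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

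Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Huang, S., Tong, T., and Zhao, H. (2010). Bias-corrected diagonal discriminant rules for high-dimensional classification. *Biometrics* **66**, 1096–1106.

Ingster, Y. I., Pouet, C., and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

McLachlan, G. J. (1992). *Discriminant Analysis and Statistical Pattern Recognition*. New York: Wiley.

Moran, M. A. and Murphy, B. J. (1979). A closer look at two alternative methods of statistical discrimination. *Applied Statistics* **28**, 223–232.

## Appendix A

### Proof of Theorem 1

Put

$$
w_i=\frac{n-4}{(n-2)\hat\sigma_i^2},\qquad q_i=(y_i-\hat\mu_{2i})^2-(y_i-\hat\mu_{1i})^2,\qquad U=\frac p{n_1}-\frac p{n_2}.
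$$

BLDA chooses class 1 when $D=\sum_iw_iq_i+U>0$.

The $w_i$ are independent of the $q_i$ and have mean 1 and variance $2/(n-6)$. Each $w_i$ is an even function of $n-2$ standard normal residual contrasts, so its Hermite expansion gives $|\operatorname{cov}(w_i,w_j)|\le 2R_{ij}^2/(n-6)$. Also $\sum_jR_{ij}^2\le M$. The factorization $q_i=(\hat\mu_{1i}-\hat\mu_{2i})(2y_i-\hat\mu_{1i}-\hat\mu_{2i})$ gives $Eq_i^2\le C(m^{-1}+\Delta_i^2+\Delta_i^4)$. Hence

$$
E\Big\{\sum_i(w_i-1)q_i\Big\}^2\le \frac Cn\Big(\frac pm+\delta+\delta^2\Big).
$$

Under class 1, write $\boldsymbol y=\boldsymbol\mu_1+\xi$ and $\hat{\boldsymbol\mu}_k=\boldsymbol\mu_k+\xi_k$. Then

$$
\sum_iq_i+U=\delta+2\xi^T(\xi_1-\xi_2)+2\Delta^T(\xi-\xi_2)+\Big(|\xi_2|^2-\frac p{n_2}\Big)-\Big(|\xi_1|^2-\frac p{n_1}\Big).
$$

The last three terms are $O_P(\sqrt\delta+\sqrt p/m)$. Therefore

$$
D=\delta+2\xi^T(\xi_1-\xi_2)+o_P\big(\delta+\sqrt{p/m}\big).
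$$

The middle term has variance $4\operatorname{tr}R^2/m$. It is asymptotically normal by Lyapunov's theorem in an eigenbasis of $R$. Class 2 is symmetric, and (i) follows.

DLDA uses the sign of $D-U$. Under the conditions of (ii), $D=O_P(\sqrt p)$ and $|U|\ge p/n^2$. With probability tending to one, DLDA therefore gives the same answer under both classes. ∎

## Appendix B

### Proof of Theorem 2

Multiply the $p\times(n+1)$ data matrix on the right by an orthonormal basis of the vectors orthogonal to $(1,\dots,1)^T$, and call the result $X$. An invariant rule is a function $f(X)$ that is unchanged by permutations and sign changes of the rows. Under class $k$,

$$
X=\Delta v_k^T+Z,
$$

where $Z$ has independent $N_p(0,R)$ columns and

$$
|v_1|^2=\frac{(n_1+1)n_2}{n+1},\qquad |v_2|^2=\frac{n_1(n_2+1)}{n+1},\qquad v_1^Tv_2=\frac{n_1n_2}{n+1}. \tag{B1}
$$

Fix $k$. Rotate the columns so that the first has mean $\theta=|v_k|\Delta$ and the others have mean zero. This preserves the row symmetries of $f$. Put $\Gamma=|\theta|^2R^2/\operatorname{tr}R^2$. Under $\Delta^*$, the expectation of $f$ is $F(0,R+\Gamma)$. Since $\kappa$ is bounded,

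$$
\operatorname{tr}\Gamma=|\theta|^2\le p^{1/2+o(1)},\qquad \|\Gamma\|\le p^{-1/2+o(1)},\qquad\|\Gamma\|_F\le p^{o(1)} .
$$

We use the heat equation $\partial F/\partial S=H/2$.

*Regime (F).* Here $|\theta|_\infty\le p^{-\epsilon/2+o(1)}$. Evaluate $g,H,c$ along the path $(t\theta,R+(1-t^2)\Gamma)$, $0\le t\le1$. Because $\operatorname{tr}\Gamma=|\theta|^2$,

$$
\frac{d}{dt}F\big(t\theta,R+(1-t^2)\Gamma\big)=\theta^Tg-t\operatorname{tr}(H\Gamma)=\theta^T(g-ct\theta)-t\operatorname{tr}\{(H-cI)\Gamma\}.
$$

By Proposition 1, the absolute value is at most $p^{1/4-\eta+o(1)}+p^{-\epsilon/2+o(1)}$, with $\eta>1/4$. Integrating over $t$ proves the claim.

*Regime (S).* Here $|\theta|_\infty^2\le p^{-1/2+o(1)}$. We first replace the random signs by standard normal multipliers. The $\chi^2$ divergence of $\frac12N(a,1)+\frac12N(-a,1)$ from $N(0,1+a^2)$ is

$$
\frac{1+a^2}{2\sqrt{1+2a^2}}\Big\{e^{a^2/(1+2a^2)}+e^{-a^2}\Big\}-1=O(a^8).
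$$

The noise in the first column contains an independent $N_p(0,I/M)$ summand, and $\sum_i\theta_i^8\to0$. The replacement therefore changes the law of $X$ by $o(1)$ in total variation. After it, the expectation of $f$ is $F(0,R+\Gamma_0)$ with $\Gamma_0=\operatorname{diag}(\theta_i^2)$.

The matrix $\Gamma_0$ has the same trace as $\Gamma$ and obeys the same norm bounds. By Proposition 1,

$$
\Big|\frac d{dt}F\big(0,R+(1-t)\Gamma_0+t\Gamma\big)\Big|=\tfrac12\big|\operatorname{tr}\{(H-cI)(\Gamma-\Gamma_0)\}\big|\le p^{-\eta+o(1)} .
$$

Integration completes the proof. ∎

### Proof of Theorem 3

BLDA is invariant, so by Theorem 1 only the upper bound is needed. Passing to a subsequence, let $\kappa\to\kappa_0$. The case $\kappa_0=\infty$ is trivial. Otherwise, by Theorem 2, it suffices to bound the CWA of an arbitrary function of $X$ under $\Delta^*$.

Put $b=\delta/\operatorname{tr}R^2$. Under $\Delta^*$ and class $k$, the matrix $R^{-1/2}X$ is centered normal with covariance $K_k=I+bR\otimes v_kv_k^T$, and $\|K_k-I\|\to0$. By (B1), $\|v_1v_1^T-v_2v_2^T\|_F^2=2m+O(1)$. The eigenvalues $\lambda_l$ of $K_2^{-1/2}(K_1-K_2)K_2^{-1/2}$ therefore satisfy

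$$
\max_l|\lambda_l|\to0,\qquad \sum_l\lambda_l^2=\{2m+o(m)\}\,b^2\operatorname{tr}R^2\to8\kappa_0^2 .
$$

With independent standard normal $Z_l$, the log-likelihood ratio is distributed under classes 1 and 2, respectively, as

$$
\tfrac12\sum_l\{\lambda_lZ_l^2-\ln(1+\lambda_l)\}\qquad\text{and}\qquad\tfrac12\sum_l\Big\{\frac{\lambda_lZ_l^2}{1+\lambda_l}-\ln(1+\lambda_l)\Big\}.
$$

These converge to $N(\pm2\kappa_0^2,4\kappa_0^2)$. By the Neyman–Pearson lemma, the largest CWA tends to $\Phi(\kappa_0)$. This includes $\kappa_0=0$, when the total variation distance tends to zero. ∎

## Appendix C

### Proof of Proposition 1

**Step 1: Smoothing.** For a small fixed $\lambda>0$, write $X=\sqrt{1-\lambda^2}\,Y+\lambda Z$, where $Z$ has independent standard normal entries and is independent of $Y$. The function $f^\circ(y)=Ef(\sqrt{1-\lambda^2}\,y+\lambda Z)$ has the same symmetries as $f$. Bessel's inequality for Hermite polynomials gives $\|\nabla^af^\circ(y)\|_F^2\le a!\,\lambda^{-2a}$ for all $y$ and $a$.

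Fix $V'>V$. We have $R-\lambda^2I\succeq(1-\lambda^2M)R$. So, for small $\lambda$ and large $p$, the correlation matrices of all columns of $Y$ satisfy (A1) with constants $2M$ and $V'$. If $V'$ is close enough to $V$, the hypothesis on $n$ holds with $V'$ and $\epsilon/2$.

Passing from $(X,f)$ to $(Y,f^\circ)$ changes the other hypotheses and the conclusions only by constant factors. After renaming constants, we may thus assume that the correlation matrix of every column satisfies (A1), and that

$$
\sup_x\|\nabla^af(x)\|_F\le C_a\quad\text{for every }a. \tag{C1}
$$

**Step 2: Two coordinates for each entry.** Let column $t$ have means $\theta_{it}$, standard deviations $\sigma_{it}=1+O(p^{-2/5})$, and correlation matrix $R_t$. With $e_i$ the standard basis of $\mathbb R^p$, define vectors in $\mathbb R^{2p}$ by

$$
r_{it}=(R_t^{1/2}e_i,\,0),\qquad d_{it}=\big(R_t^{-1/2}e_i,\ \{V-(R_t^{-1})_{ii}\}^{1/2}e_i\big),\qquad u_{it}=\frac{d_{it}-r_{it}}{\sqrt{V-1}} .
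$$

Then $r_{it}^Td_{jt}=1\{i=j\}$, $|d_{it}|^2=V$, and $r_{it},u_{it}$ are orthonormal. Represent the data as

$$
X_{it}=\theta_{it}+\sigma_{it}r_{it}^TG_t,
$$

where $G=(G_1,\dots,G_n)$ is standard normal. Moving $G_t$ along $d_{it}$ changes $X_{it}$ and no other entry.

Let $W_i$ be the block diagonal $2pn\times2n$ matrix with blocks $(r_{it},u_{it})$, $t=1,\dots,n$. Its columns are orthonormal, and (A1) gives

$$
\sum_iW_iW_i^T\preceq CI. \tag{C2}
$$

We also describe a coordinate pair $(x,u)$ by $(z,x)$, where $z=\rho x-\sqrt{1-\rho^2}\,u$. A move along $d_{it}$ changes $(x,u)$ by a multiple of $(1,\sqrt{V-1})$, and so leaves $z$ fixed. The pair $(x,u)$ is standard normal exactly when $(z,x)$ is centered normal with unit variances and correlation $\rho$.

**Step 3: A cyclic exchange of rows.** Fix an even integer $q$, to be chosen in Step 4. Draw $J=(i_1,\dots,i_q)$ with independent uniform entries in $\{1,\dots,p\}$, and put

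$$
\zeta=p^{-2/5}+\max_{j\ne l}\|W_{i_j}^TW_{i_l}\|.
$$

Each $W_i^TW_j$ has at most two distinct $2\times2$ diagonal blocks. Hence (C2) gives

$$
E(\zeta^2\mid i_j)\le Cp^{-4/5}\quad\text{for each }j. \tag{C3}
$$

Call $J$ *regular* if $\zeta\le1/n$. Its entries are then distinct.

Let $\Pi_j$ be the projection onto the orthogonal complement of the ranges of $W_{i_1},\dots,W_{i_{j-1}}$. For regular $J$, define

$$
Q_j=\Pi_jW_{i_j}(W_{i_j}^T\Pi_jW_{i_j})^{-1/2},\qquad B_j=Q_j^TG .
$$

Then $\|Q_j-W_{i_j}\|\le C\zeta$. Moreover, $G=\sum_jQ_jB_j+G_\perp$, where $B=(B_1,\dots,B_q)$ is standard normal and independent of $G_\perp$.

For $s=\pm1$, let $T$ place $s$ times row $i_j$ in position $i_{j+1}$, for all $j$ modulo $q$. In terms of $G$, we define it by

$$
(TG)_t=G_t+\sum_jd_{i_{j+1}t}\,\frac{sX_{i_jt}-X_{i_{j+1}t}}{\sigma_{i_{j+1}t}} . \tag{C4}
$$

This map fixes $G_\perp$ and acts on $B$ by an affine map $\hat T$, separately in each column. The linear part of $\hat T$ is within $C\zeta$ of the map $T_0$ that keeps each $z_j$ and replaces $x_{j+1}$ by $sx_j$. Its constant part is $O(|\theta|_\infty)$ and vanishes outside the first column.

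**Step 4: A law adapted to the exchange.** Let $\nu$ be the law of $B$ under which the columns are independent, each with the cycle law of Lemma 1 below. If $s=-1$, reverse the signs of the odd-numbered pairs $(z_j,x_j)$.

Each $B_j$ is standard normal under $\nu$. The map $T_0$ produces the pairs $\pm(z_{j+1},x_j)$ of the cycle law. By stationarity, its image has the same marginal laws and satisfies the same divergence bounds.

Let $\nu'$ be the image of $\nu$ under $\hat T$. For $A\subset\{1,\dots,q\}$, let $L_A$ and $L'_A$ be the densities of $(B_j)_{j\in A}$ under $\nu$ and $\nu'$, relative to the standard normal law. We claim that, for some $\eta\in(0,1/3]$ and all $|A|\ge2$,

$$
E_\nu\min\{1,L_A/p^{|A|-1}\}\le p^{-2\eta},\qquad E_{\nu'}\min\{1,L'_A/p^{|A|-1}\}\le p^{-2\eta}. \tag{C5}
$$

To see this, use $\min(1,x)\le x^\alpha$ for $0<\alpha\le1$. We have $E_\nu L_A^\alpha=\exp(\alpha\sum_tD_t)$, where $D_t$ is the Rényi divergence of order $1+\alpha$ in column $t$, and likewise for $\nu'$. For nondegenerate normal laws this divergence is continuous in the mean and covariance where it is finite. It tends to the Kullback–Leibler divergence as $\alpha\downarrow0$.

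By Lemma 1(i), we can fix $q$ large and then $\alpha$ small so that, for both laws and large $p$,

$$
D_t\le(|A|-1)(1+\epsilon)\tfrac12\ln V .
$$

If $n\le(1-\epsilon)n^*$, this gives (C5) with $2\eta=\alpha\epsilon^2$.

If $n\le(1-\epsilon)n^*/8$, take instead $q=2$, $\alpha=1$, and the law of Lemma 1(ii). Then $D_t\le2(1+\epsilon)\ln V$, and (C5) holds with $2\eta=(1+\epsilon^2)/2$. In this case $\eta>1/4$.

**Step 5: Interactions between random genes are small.** Write $\partial_i=\partial/\partial X_{i1}$, and regard

$$
\chi_i=(\partial_if,\ \partial_1\partial_if,\dots,\partial_p\partial_if)
$$

as a function of $G$. Its mean is $(g_i,H_{i1},\dots,H_{ip})$. Put $\beta_i^2=E|\chi_i|^2$. By (C1),

$$
\sum_i\beta_i^2\le C,\qquad \sum_i\|\nabla_G^a\chi_i\|_F^2\le C\quad(a\le q). \tag{C6}
$$

For $j=1,2$, let $\psi_j(B)=E(\chi_{i_j}\mid B)$. Let $E_l$ integrate out $B_l$ under the standard normal law, and write $\|\cdot\|_2$ for the $L^2$ norm under that law. Decompose

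$$
\psi_j=\sum_{A\not\ni j}h_{j,A},\qquad h_{j,A}=\prod_{l\in A}(1-E_l)\prod_{l\notin A\cup\{j\}}E_l\ \psi_j .
$$

The term $h_{j,A}$ depends only on the blocks in $A\cup\{j\}$, and $h_{j,\emptyset}=E(\chi_{i_j}\mid B_j)$. Apply the Gaussian Poincaré inequality, $\operatorname{var}h\le E|\nabla h|^2$, in each block of $A$. With Jensen's inequality this gives

$$
\|h_{j,A}\|_2^2\le E\big\|\nabla_G^{|A|}\chi_{i_j}[Q_l:l\in A]\big\|_F^2 ,
$$

where the brackets contract one derivative index with each $Q_l$.

The right side is linear and monotone in each $Q_lQ_l^T$. For regular $J$,

$$
Q_lQ_l^T\preceq2\,\Pi_lW_{i_l}W_{i_l}^T\Pi_l .
$$

The latter matrix is defined for every $J$ and depends only on $i_1,\dots,i_l$. By (C2), its average over $i_l$ is at most $(C/p)I$. Now average over $i_q,i_{q-1},\dots,i_1$ in that order. Each $l\in A$ contributes a factor $C/p$, and the average over $i_j$ contributes another by (C6). Thus

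$$
E_J\big[1\{J\text{ regular}\}\,\|h_{j,A}\|_2^2\big]\le Cp^{-|A|-1}. \tag{C7}
$$

**Step 6: Comparing two genes.** Fix a regular $J$. Differentiating the invariance of $f$ gives $\chi_{i_1}(G)=O\chi_{i_2}(TG)$ for a signed permutation matrix $O$. This matrix multiplies the leading component, and the components $l\notin J$, by $s$. It sends component $i_2$ to component $i_1$ without changing its sign. Integrating out $G_\perp$ gives $\psi_1(b)=O\psi_2(\hat Tb)$ for every $b$, that is,

$$
h_{1,\emptyset}(b)-Oh_{2,\emptyset}(\hat Tb)=\sum_{A\ne\emptyset}Oh_{2,A}(\hat Tb)-\sum_{A\ne\emptyset}h_{1,A}(b). \tag{C8}
$$

We first describe the law of $B_2$ under $\nu'$. Put $\tau=s\theta_{i_1}-\theta_{i_2}$. By Step 3, this law is $N(\mu,I+K)$, where $\|K\|\le C\zeta$ and $Q_2\mu$ is within $C\zeta$ of the vector $\tau d_{i_21}/\sigma_{i_21}$, placed in the first column. Let $\ell$ be its density relative to the standard normal law. Direct integration gives

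$$
\|\ell-1-\mu^Tb_2\|_2^2=\det(I-K^2)^{-1/2}e^{\mu^T(I-K)^{-1}\mu}-1-|\mu|^2\le C(n\zeta+\tau^2)^2. \tag{C9}
$$

Since $(\ell-2)_+\le|\ell-1-\mu^Tb_2|+(\mu^Tb_2)^2$, we also have $\|(\ell-2)_+\|_2\le C(n\zeta+\tau^2)$.

Let $\mathcal E$ be the event that $L_A(b)$ and $L'_A(\hat Tb)$ are at most $p^{|A|-1}$ for all $|A|\ge2$. By (C5), $\nu(\mathcal E^c)\le Cp^{-2\eta}$.

On $\mathcal E$ we bound the right side of (C8). The Cauchy–Schwarz inequality and (C5), applied to $A\cup\{1\}$, give

$$
E_\nu\big(|h_{1,A}|1_{\mathcal E}\big)\le p^{|A|/2-\eta}\|h_{1,A}\|_2 .
$$

The same argument under $\nu'$ bounds the terms $h_{2,A}$.

On $\mathcal E^c$ we bound the left side of (C8). Its first term contributes at most $Cp^{-\eta}\beta_{i_1}$, because $B_1$ is standard normal under $\nu$. For the second term, let $\pi$ be the conditional probability of $\mathcal E^c$ given $(\hat TB)_2$. Its contribution is at most

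$$
\beta_{i_2}\|\ell\pi\|_2\le\beta_{i_2}\Big\{\|(\ell-2)_+\|_2+\sqrt{2\nu(\mathcal E^c)}\Big\}\le C\beta_{i_2}(n\zeta+\tau^2+p^{-\eta}).
$$

It remains to compute the mean of the left side of (C8). We have $E_\nu h_{1,\emptyset}=E\chi_{i_1}$. By (C9) and Gaussian integration by parts along $d_{i_21}$,

$$
\big|E_{\nu'}h_{2,\emptyset}-E\chi_{i_2}-\tau E\partial_{i_2}\chi_{i_2}\big|\le C\beta_{i_2}(n\zeta+\tau^2),\qquad |E\partial_{i_2}\chi_{i_2}|\le C\beta_{i_2}.
$$

Combining these bounds, for both values of $s$,

$$
\big|E\chi_{i_1}-O(E\chi_{i_2}+\tau E\partial_{i_2}\chi_{i_2})\big|\le\Xi+C\tau^2\beta_{i_2}, \tag{C10}
$$

where

$$
\Xi=C(p^{-\eta}+n\zeta)(\beta_{i_1}+\beta_{i_2})+1\{J\text{ regular}\}\sum_{j=1}^2\sum_{A\ne\emptyset}p^{|A|/2-\eta}\|h_{j,A}\|_2 .
$$

By (C3), (C6), (C7), and $\eta\le1/3$,

$$
E_J\Xi^2\le Cp^{-1-2\eta}. \tag{C11}
$$

**Step 7: Conclusion.** Write $i=i_1$ and $j=i_2$. The leading component of the vector in (C10) is $g_i-\theta_iH_{jj}-s(g_j-\theta_jH_{jj})$. Averaging over $s=\pm1$ gives

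$$
|g_i-\theta_iH_{jj}|\le\Xi+C(\theta_i^2+\theta_j^2)\beta_j . \tag{C12}
$$

Up to the term containing $\tau$, component $i$ is $H_{ii}-H_{jj}$, and component $l\notin J$ is $H_{il}-sH_{jl}$. Averaging over $s$ again gives

$$
\Big\{(H_{ii}-H_{jj})^2+\sum_{l\notin J}H_{il}^2\Big\}^{1/2}\le\Xi+C|\theta|_\infty\beta_j . \tag{C13}
$$

Both inequalities also hold for irregular $J$, because then $n\zeta>1$.

Square (C13), average over $J$, and multiply by $p$. By Jensen's inequality, $H_{jj}$ may be replaced by its average $c$. The omitted off-diagonal entries, with $l\in\{i_2,\dots,i_q\}$, contribute at most $q\|H\|_F^2/p\le C/p$. With (C6) and (C11), this proves the bound on $\|H-cI\|_F$.

Finally, average (C12) with $i$ fixed. By (C6) and the Cauchy–Schwarz inequality,

$$
|g_i-c\theta_i|\le E(\Xi\mid i_1=i)+Cp^{-1/2}\theta_i^2+Cp^{-1}|\theta|\,|\theta|_\infty .
$$

Taking the Euclidean norm over $i$ and using (C11) proves the bound on $|g-c\theta|$. ∎

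**LEMMA 1.** *Call a nondegenerate centered normal law of $(z_1,x_1,\dots,z_q,x_q)$ a cycle law if it is stationary on the cycle of length $2q$, with unit variances and correlation $\rho$ between neighbors. Let $P_A$ be the joint law of the pairs $(z_j,x_j)$, $j\in A$, and let $P_A^0$ be the product of their marginal laws.*

*(i) For every $q\ge2$ there is a cycle law such that, for all $|A|\ge2$,*

$$
\mathrm{KL}(P_A\,\|\,P_A^0)\le(|A|-1)\big(\tfrac12\ln V+Cq^{-1/2}\big),
$$

*where $C$ depends only on $V$.*

*(ii) For $q=2$ there is a cycle law whose Rényi divergence of order 2 from $P^0_{\{1,2\}}$ is $2\ln V$.*

*Proof.* (i) Put $N=2q$. Let $Y_l$ be the standardized value of $\sum_{a=0}^{N-1}r^a\xi_{l-a}$, where the $\xi_l$ are independent standard normal and indices are taken modulo $N$. Neighbors have correlation $(r+r^{N-1})/(1+r^N)\ge r$, so some $r\in(0,\rho]$ makes this equal to $\rho$. The correlation matrix has determinant

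$$
\frac{(1-r^2)^N}{(1-r^N)^2}\Big(\frac{1-r^N}{1+r^N}\Big)^N\ge V^{-N}\Big(\frac{1-\rho^N}{1+\rho^N}\Big)^N\ge c_0V^{-N},
$$

where $c_0>0$ depends only on $V$.

For $l\ge2$, write $\operatorname{var}(Y_l\mid Y_1,\dots,Y_{l-1})=V^{-1}e^{-w_l}$. Stationarity gives $0=w_2\le\dots\le w_N$. The determinant bound gives $\sum_lw_l\le C_0$, with $C_0$ depending only on $V$. Hence $w_l\le C_0/(N-l+1)$.

Let $|A|=a$. Rotate the cycle so that it starts with the pair that follows the largest gap in $A$. Every position $l$ used by $A$ then has $N-l+1\ge q/a$. The sum of $w_l$ over these positions is therefore at most

$$
\min(C_0,\,2C_0a^2/q)\le C_0a\sqrt{2/q}.
$$

Conditioning on fewer variables cannot decrease a conditional variance. So the covariance matrix $K_A$ of $P_A$ satisfies

$$
-\ln\det K_A\le(2a-1)\ln V+C_0a\sqrt{2/q}.
$$

The claim follows from $2\,\mathrm{KL}(P_A\|P_A^0)=-a\ln V-\ln\det K_A$ and $a\le2(a-1)$.

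(ii) Give opposite points of the 4-cycle correlation $\rho^2$. The eigenvalues of the correlation matrix are $(1\pm\rho)^2$ and, twice, $1-\rho^2$, so the law is nondegenerate. Both canonical correlations between the two pairs equal $\rho$. Each contributes $-\ln(1-\rho^2)=\ln V$ to the divergence. ∎

## Appendix D

### Proof of Theorem 4

Write $R=I+\rho A$, where $A$ is the adjacency matrix of the true pairs. Choose $\rho'<\rho$ with $-(1+\epsilon)\ln(1-\rho'^2)>\ln V$. Let $\hat r_{ij}$ be the pooled within-class sample correlation. Join $i$ and $j$ when $|\hat r_{ij}|\ge\rho'$, and keep only the edges that meet no other edge. Let $\hat A_{ij}$ be the sign of $\hat r_{ij}$ on the kept edges, and zero elsewhere.

For independent genes, $\hat r_{ij}^2\sim\mathrm{Beta}\{1/2,(n-3)/2\}$. Hence

$$
\Pr(|\hat r_{ij}|\ge\rho')\le(1-\rho'^2)^{n/2}e^{o(n)}=o(1/p).
$$

Each true pair is therefore kept, with the correct sign, with probability tending to one. The kept edges form a matching, so $\|\hat A-A\|_F^2=o_P(p)$.

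Put $b=2\rho/(1+\rho^2)$ and

$$
P=I-bA,\qquad\hat P=\operatorname{diag}(\hat\sigma_i^{-1})\,(I-b\hat A)\operatorname{diag}(\hat\sigma_i^{-1}).
$$

Each row of $\hat P$ has at most two nonzero entries, and $\hat\sigma_i^{-1}\to1$ in $L^4$. Thus $\|\hat P-P\|_F^2=o_P(p)$. Since $|\Delta|_\infty^2=2\delta/p$ and $\Delta^TP\Delta=\delta$, it follows that

$$
\Delta^T\hat P\Delta=\delta\{1+o_P(1)\},\qquad|\hat P\Delta|^2=O_P(\delta).
$$

Let $w_k=\{n_k/(n_k+1)\}^{1/2}(\boldsymbol y-\hat{\boldsymbol\mu}_k)$, the scaling used in the classical likelihood ratio rule (see McLachlan, 1992). Choose class 1 when

$$
D=(w_2-w_1)^T\hat P(w_2+w_1)>0 .
$$

This rule is invariant.

The vectors $w_2-w_1$ and $w_2+w_1$ are independent of each other and of $\hat P$. Their covariance matrices are bounded multiples of $R$, and the product of the two multiples is $4(n+1)/\{(n_1+1)(n_2+1)\}\sim4/m$. Expand $D$ about their means, noting that $\delta$ is of order $\sqrt{p/m}$.

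- The term containing both means is $\pm\delta\{1+o_P(1)\}$, with the plus sign under class 1.
- The linear terms are $O_P(\sqrt\delta)=o_P(\delta)$.
- Replacing $\hat P$ by $P$ in the bilinear noise term changes it by $o_P(\sqrt{p/m})$. The resulting term is asymptotically normal with variance asymptotic to $4\operatorname{tr}\{(PR)^2\}/m$.

Finally,

$$
\operatorname{tr}\{(PR)^2\}=\frac{p(1-\rho^2)^2}{1+\rho^2}=\frac{\operatorname{tr}R^2}{(2V-1)^2}.
$$

Both class accuracies therefore tend to $\Phi\{(2V-1)\kappa_0\}$. ∎
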